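# Truncated Differentiation of Sinkhorn Resampling: Scaling Limit and Sharp Depth Thresholds for Differentiable Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable particle filter of Corenflos, Thornton, Deligiannidis and Doucet resamples by entropic optimal transport, in order to remove the gradient bias caused by ignoring resampling. Its gradient is computed by differentiating only the last Sinkhorn update. We show that this gradient is inconsistent, however the regularization $\varepsilon$ tends to zero, and that it can diverge like $1/\varepsilon$. We then determine how many updates must be differentiated. For smooth models on a uniformly convex domain and $N\gg\varepsilon^{-d/2-2}\log N$ particles, the gradient obtained from the last $k$ sweeps converges whenever $k\varepsilon\to s\in[0,\infty]$. The limit is given by Neumann heat flows run for time $s$. At $s=\infty$ it is the score. At $s=0$, for parameters that do not enter the proposal, it is exactly the biased limit obtained by ignoring resampling. For every finite $s$ it can have the wrong sign. Chebyshev acceleration lowers the required depth from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/2}$, and we prove a matching lower bound for local rules. The limit theorem rests on an $O(\varepsilon)$ uniform bound, modulo constants, for empirical Sinkhorn potentials.

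## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be the state space of a hidden Markov model with parameter $\theta$, and fix observations $y_1,\dots,y_T$. We take $\theta$ scalar, since a vector can be treated one coordinate at a time. Factor $L_t(x,x')=p_\theta(x',y_t\mid x)$ as $q_t(x,x')G_t(x,x')$, where $q_t$ is a proposal density and $G_t$ is an importance weight. With $L_th(x)=\int L_t(x,x')h(x')\,dx'$, the filters and the log-likelihood are
$$
\pi_t(h)=\frac{\pi_{t-1}(L_th)}{\pi_{t-1}(L_t1)},\qquad \ell(\theta)=\sum_{t=1}^T\log\pi_{t-1}(L_t1).
$$
Nothing depends on $x$ at $t=1$, so we put $\pi_0$ and the initial particles $\tilde X_0^i$ at one fixed point.

At time $t$, the filter of [7] draws $X^i=\Psi_{t,\theta}(\tilde X^i_{t-1},U_t^i)\sim q_t(\tilde X^i_{t-1},\cdot)$ for $i\le N$. The noises $U_t^i$ are independent, and their law does not depend on $\theta$. Let $W^i=G_t(\tilde X^i_{t-1},X^i)$, let $w^i$ be the normalized weights, and set $\hat\alpha=N^{-1}\sum_i\delta_{X^i}$ and $\hat\beta=\sum_iw^i\delta_{X^i}$. For $c(x,y)=|x-y|^2/2$, the Sinkhorn potentials solve
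$$
f(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}\hat\beta(dy),\qquad
g(y)=-\varepsilon\log\int e^{(f(x)-c(x,y))/\varepsilon}\hat\alpha(dx).\tag{1}
$$
The resampled particles are
$$
\tilde X_t^i=\sum_jw^jp(X^i,X^j)X^j,\qquad p(x,y)=e^{(f(x)+g(y)-c(x,y))/\varepsilon}.\tag{2}
$$
The score $\ell'(\theta)$ is estimated by differentiating $\sum_t\log(N^{-1}\sum_iW_t^i)$ with the noises held fixed.

We assume that (1) is solved exactly in the forward pass, and compare two ways of differentiating it.

* The *stitched* gradient $\hat D^{\rm st}$ formalizes the rule described in [7, Section 3.1]. Both equations in (1) are differentiated with the potentials on their right-hand sides frozen. The results are inserted into the derivative of (2).
* The *unrolled* gradient $\hat D_k$ freezes the converged values $g(X^j)$. It then differentiates through $k$ sweeps, each updating $f$ and then $g$, through a final update of $f$, and through (2). The limit $\hat D_\infty$ is the exact derivative.

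The question is which of these gradients converge to the score. Our limit theorems concern the regime
$$
\varepsilon=\varepsilon_N\to0,\qquad N\varepsilon^{d/2+2}/\log N\to\infty.\tag{R}
$$
Our lower bounds on the depth need only $\varepsilon_N\to0$.

**Contributions.**

1. Under (R), we prove that $\hat D_k$ converges in probability to an explicit number $D(s)$ whenever $k\varepsilon\to s\in[0,\infty]$. If the proposal does not depend on $\theta$, then $D(0)$ is the biased limit that differentiable resampling was introduced to avoid.
2. We obtain a sharp threshold. Under (R), unrolling is consistent for every model in our class if and only if $k\varepsilon\to\infty$.
3. We show that the stitched gradient is inconsistent for every sequence $\varepsilon_N\to0$. Under (R) it can diverge at rate $1/\varepsilon$, already with two observations.
4. We give a tuning-free rule that is consistent once $k\sqrt\varepsilon\to\infty$. Order $\varepsilon^{-1/2}$ is necessary in a class of rules that allows damping, momentum and renormalization.
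5. As the main tool, we prove that empirical Sinkhorn potentials lie uniformly within $O(\varepsilon)$ of the Kantorovich potentials, modulo constants.

## 2 Literature overview

**Differentiable particle filters.** Resampling by optimal transport is due to Reich [17]. Corenflos et al. [7] use its entropic version to obtain a differentiable filter. They show that gradients which ignore resampling are inconsistent, and that their own filter and log-likelihood are consistent. They give no convergence result for their gradient. Chen and Li [5] prove convergence of the filter with learned proposals. Other differentiable resamplers, with guarantees for the forward pass, appear in [1, 8]. The score estimators of [16, 19] rest on Fisher's identity and do not differentiate a transport plan.

**Differentiating Sinkhorn's algorithm.** Differentiating only at convergence was proposed in [10] for the transport *cost*, which is stationary in the potentials. The plan is not stationary in them, and its exact derivative requires a linear solve [13]. For a fixed problem, the derivatives of the Sinkhorn iterates converge [15]. General bounds for truncated and one-step differentiation [4, 20] are stated in terms of a contraction factor. They give neither a lower bound nor a limit when that factor tends to one.

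**Small regularization.** On the scale of $1/\varepsilon$ iterations, the forward Sinkhorn algorithm is described by a parabolic Monge–Ampère equation [3, 9]. Our heat flow is its linearization at equilibrium, with a source term and an initial value determined by the filter. Mordant [14] studies the composition of Sinkhorn operators for small $\varepsilon$. Contraction rates polynomial in $\varepsilon$ are proved in [6] when one marginal has a density.

**Empirical potentials.** González-Sanz, Nutz and Stromme [11] obtain $L^2$ bounds by comparison with a geometric graph. Belomestny [2] obtains uniform bounds modulo constants by combining uniform control of normalized kernel sections with a deterministic residual-stability estimate. Polynomial stability is verified there for weak-interaction and finite-state costs. The proof of Theorem 3.3 uses this decomposition. We establish the stability needed for the quadratic cost by a graph comparison and Stampacchia's truncation method [21].

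**Positioning of the present work.** We study the derivative that the filter computes when the number of particles, the regularization and the depth vary together. To our knowledge, the inconsistency of this derivative, its scaling limit and the two depth thresholds are new. The accelerating polynomial is classical; see [12]. The $\varepsilon^{-1/2}$ lower bound uses a finite-propagation argument of the kind familiar from distributed optimization [18].

## 3 Uniform Bounds for One Resampling Step

### 3.1 Potentials and Gaussian Bounds

**Assumption 3.1.** The set $\Omega$ is compact and uniformly convex, with $C^\infty$ boundary (an interval if $d=1$). The functions $q_t,G_t$ are positive and $C^\infty$ in $(\theta,x,x')$ for $x,x'\in\Omega$. The map $\Psi_{t,\theta}(x,u)$ is $C^1$ in $(\theta,x)$, and
$$
\partial_\theta\Psi=A_t(x,\Psi),\qquad\partial_x\Psi=J_t(x,\Psi),
$$
where $A_t,J_t$ are $C^\infty$ in $(\theta,x,x')$.

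The last condition holds when the maps $u\mapsto\Psi_{t,\theta}(x,u)$ form a smooth family of diffeomorphisms of $\Omega$.

Let $\alpha,\pi$ be positive $C^\infty$ probability densities on $\Omega$. By the theorem of Caffarelli and Urbas [22, Theorem 12.50], the optimal map $R=\nabla\varphi$ from $\alpha$ to $\pi$ and its inverse $S$ are $C^\infty$ up to the boundary. In particular, $\nabla R$ is bounded and uniformly positive definite. Constants $c,C>0$ may change from line to line, but never depend on $N$, $\varepsilon$ or $k$.

Put $\sigma=\sqrt\varepsilon\le1$ and $n=\lceil1/\sigma\rceil$. A fixed bi-Lipschitz map from the unit cube onto $\Omega$ carries the regular grid to *cells* $I_l$, $l\in\{1,\dots,n\}^d$. A measure is *balanced* if every cell has mass between $c\sigma^d$ and $C\sigma^d$.

**Lemma 3.2.** Let $\hat\alpha,\hat\nu$ be balanced probability measures. For functions $h_1,h_2$ and $r\in\{1,2\}$, set
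$$
\mathcal J_r=\sigma^{-d}\sum_{|l-l'|_1\le1}\iint_{I_l\times I_{l'}}|h_1(x)-h_2(z)|^r\,\hat\alpha(dx)\hat\nu(dz).
$$

(a) For each fixed $c>0$, $\iint\sigma^{-d}e^{-c|x-z|^2/\varepsilon}|h_1(x)-h_2(z)|^r\,d\hat\alpha\,d\hat\nu\le C\mathcal J_r$.

(b) $\operatorname{Var}_{\hat\nu}(h_2)\le C\mathcal J_2/\varepsilon$.

(c) If $m=\hat\alpha(h_1\ne0)+\hat\nu(h_2\ne0)\le1$, then $\hat\alpha|h_1|+\hat\nu|h_2|\le C(1+m^{1/d}/\sigma)\mathcal J_1$.

**Theorem 3.3.** Let $X^i$ be independent with densities $q^i$ on $\Omega$, and let $W^i=G^i(X^i)$, where $\Lambda^{-1}\le q^i,G^i\le\Lambda$. Suppose that the probability densities $\bar\alpha\propto\sum_iq^i$ and $\bar\beta\propto\sum_iq^iG^i$ satisfy
$$
\|\bar\alpha-\alpha\|_\infty+\|\bar\beta-\pi\|_\infty\le\Lambda\varepsilon.
$$
Let $\delta\in(0,1)$, $\varepsilon\le c$ and $N\ge C\varepsilon^{-d/2-2}\log(1/(\varepsilon\delta))$. With probability at least $1-\delta$, the measures $\hat\alpha$ and $S_\#\hat\beta$ are balanced,
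$$
\operatorname{osc}_\Omega\big(f-\tfrac12|\cdot|^2+\varphi\big)\le C\varepsilon,
$$
and for all $x,y\in\Omega$,
$$
c\sigma^{-d}e^{-C|y-Rx|^2/\varepsilon}\le p(x,y)\le C\sigma^{-d}e^{-c|y-Rx|^2/\varepsilon}.\tag{3}
$$
The constants depend only on $\Omega,\alpha,\pi,\Lambda$.

### 3.2 The Linearized Sweep

The particles are almost surely distinct, so we identify vectors with functions on them. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\hat\beta)$, whose norm is equivalent to that of $L^2(\hat\alpha)$. For $(X,Y)$ with law $P=p\,\hat\alpha\otimes\hat\beta$, define
$$
\hat R(x)=E_P[Y\mid X=x],\qquad\hat S(y)=E_P[X\mid Y=y],
$$
$$
\bar\eta(x)=E_P[\eta(Y)\mid X=x],\qquad K\eta(y)=E_P[\bar\eta(X)\mid Y=y].
$$
The density $p$ extends these functions to all of $\Omega$. The operator $K$ is self-adjoint, with spectrum in $[0,1]$. Set
$$
\mathcal E_N(\eta,\eta')=\varepsilon^{-1}\langle\eta,(I-K)\eta'\rangle=\varepsilon^{-1}E_P\operatorname{Cov}(\eta(Y),\eta'(Y)\mid X),
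$$
and write $\mathcal E_N(\eta)=\mathcal E_N(\eta,\eta)$ and $\|\eta\|_{\mathcal E}^2=\|\eta\|^2+\mathcal E_N(\eta)$.

Let $V^j$ and $\omega^j$ be the incoming derivatives of $X^j$ and $\log w^j$, so that $\langle\omega,1\rangle=0$.

**Lemma 3.4.** Let $\dot g$ be the derivative currently assigned to $(g(X^j))_j$, and put $\gamma=\dot g+\varepsilon\omega-V\cdot(\mathrm{id}-\hat S)$. One sweep replaces $\gamma$ by the vector $\gamma^+$ such that, for all $\eta$,
$$
\langle\gamma^+-\gamma,\eta\rangle=\varepsilon\big(F_N(\eta)-\mathcal E_N(\gamma,\eta)\big),\tag{4}
$$
where
$$
F_N(\eta)=\langle\omega,\eta\rangle+\hat\beta(V\cdot\nabla K\eta)-\hat\alpha(V\cdot\nabla\bar\eta).
$$
After a final update of $f$, the derivative assigned to $\tilde X^i$ is
$$
\tilde V^i=\nabla\hat R(X^i)V^i+\nabla(\bar\gamma+\Phi)(X^i),\qquad
\Phi(x)=\sum_jw^jp(x,X^j)\,V^j\cdot(x-\hat SX^j).\tag{5}
$$

Let $\dot g_*$ be the exact derivative, which is defined up to a constant. Unrolling $k$ sweeps gives $\dot g=(I-K^k)\dot g_*$. More generally, a polynomial $r$ of degree $k$ with $r(1)=1$ defines the rule
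$$
\dot g=(I-r(K))\dot g_*.\tag{6}
$$
One sweep gives $(I-K)\dot g_*$, and $1-z$ divides $1-r(z)$. Hence (6) costs the same number of kernel products as $k$ sweeps.

**Proposition 3.5.** On the event of Theorem 3.3, the spectrum of $K$ on $1^\perp$ lies in $[0,1-c\varepsilon]$. The mean-zero fixed point $\gamma_*$ of (4) and the exact output $\tilde V_\infty$ satisfy
$$
\|\gamma_*\|_{\mathcal E}+\|\tilde V_\infty\|\le C(\|V\|+\|\omega\|).
$$
The output of (6) satisfies
$$
\|\tilde V-\tilde V_\infty\|\le C\rho(r)(\|V\|+\|\omega\|),\qquad
\rho(r)=\sup_{0\le z\le1-c\varepsilon}\sqrt{\frac{1-z}{\varepsilon}}\,|r(z)|.
$$

## 4 The Scaling Limit of the Gradient

### 4.1 The Limiting Recursion

Suppose that an ancestor at $x$ has derivative $v$, and that its offspring lands at $x'$. The position and log-weight of the offspring then have derivatives
$$
\mathsf V_t=A_t+J_tv,\qquad
\mathsf W_t=\partial_\theta\log G_t+v\cdot\nabla_x\log G_t+\mathsf V_t\cdot\nabla_{x'}\log G_t.
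$$
Every rule returns $\sum_t\sum_iw^i_t\,\mathsf W_t(\tilde X^i_{t-1},\tilde V^i_{t-1},X^i_t)$, starting from $\tilde V_0=0$.

Fix $s\in[0,\infty]$. We define vector fields $v_t\in L^2(\pi_t)$ recursively, with $v_0=0$. At step $t$, substitute $v=v_{t-1}(x)$ above and introduce the probability laws
$$
\Pi_t^0=\pi_{t-1}(dx)q_t(x,x')\,dx',\qquad\Pi_t\propto\pi_{t-1}(dx)L_t(x,x')\,dx'.
$$
Let $\alpha$ and $\pi=\pi_t$ be their second marginals, with optimal maps $R,S$. Define the smooth functions
$$
a=E_{\Pi_t^0}[\mathsf V_t\mid x'],\qquad b=E_{\Pi_t}[\mathsf V_t\mid x'],\qquad o=E_{\Pi_t}[\mathsf W_t\mid x']-\Pi_t(\mathsf W_t),
$$
and the forms
$$
\mathcal E(\eta,\eta')=\alpha\big(\nabla(\eta\circ R)\cdot(\nabla\eta')\circ R\big),\qquad
F(\eta)=\pi(o\eta+b\cdot\nabla\eta)-\alpha\big(a\cdot\nabla(\eta\circ R)\big).
$$
The form $\mathcal E$ on $H^1(\Omega)$ is symmetric and uniformly elliptic, with smooth coefficients. Thus $L^2(\pi)$ has an orthonormal basis of eigenfunctions $e_0=1,e_1,\dots$, smooth up to the boundary, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$.

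Run the associated heat flow with source $F$ from $\gamma^\circ=-b\cdot(\mathrm{id}-S)$. Up to a constant, its value at time $s$ is
$$
\gamma_s=\sum_{j\ge1}\Big[e^{-\lambda_js}\pi(\gamma^\circ e_j)+\frac{1-e^{-\lambda_js}}{\lambda_j}F(e_j)\Big]e_j.\tag{7}
$$
The series converges in $H^1$. Finally, set
$$
v_t\circ R=(\nabla R)a+\nabla(\gamma_s\circ R),\qquad D(s)=\sum_{t=1}^T\Pi_t(\mathsf W_t).\tag{8}
$$

### 4.2 The Limit Theorem

**Theorem 4.1.** Suppose that Assumption 3.1 and (R) hold. Let $k=k_N\in\{0,1,\dots,\infty\}$ satisfy $k\varepsilon\to s\in[0,\infty]$. Then $\hat D_k\to D(s)$ in probability.

**Corollary 4.2.** We have $D(\infty)=\ell'(\theta)$ and $|D(s)-\ell'(\theta)|\le Ce^{-cs}$, with constants depending on the model and on $T$. If the maps $\Psi_{t,\theta}$ do not depend on $\theta$, then
$$
D(0)=\sum_{t=1}^T\mathbb E\big[\partial_\theta\log p_\theta(x_t,y_t\mid x_{t-1})\,\big|\,y_1,\dots,y_t\big].\tag{9}
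$$

Fisher's identity for the score has the same form as (9), but conditions on all $T$ observations. Expression (9) is the limit found in [7, Proposition 4.1] for the gradient that ignores resampling. In that setting, differentiating $o(1/\varepsilon)$ sweeps therefore removes none of the asymptotic bias.

### 4.3 Acceleration

Let $\hat D_k^{\rm acc}$ use (6) with the degree-$k$ polynomial defined by
$$
r_k(\cos^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.
$$
This rule is linear in $(V,\omega)$, so it can be run in forward or reverse mode.

**Theorem 4.3.** Under Assumption 3.1 and (R), if $k\sqrt\varepsilon\ge1$ then
$$
\hat D_k^{\rm acc}-\hat D_\infty=O_{\mathbb P}\big(1/(k\sqrt\varepsilon)\big).
$$
In particular, $\hat D_k^{\rm acc}\to\ell'(\theta)$ in probability when $k\sqrt\varepsilon\to\infty$.

## 5 Matching lower bounds

### 5.1 A two-step submodel

Let $\Omega$ be the unit ball and $\mu$ its uniform law. In this section $x_1$ denotes the first coordinate of $x$. Take $T=2$, uniform proposals with $\Psi=U$, and
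$$
G_1(x')=1+\theta\psi(x'),\qquad G_2(x,x')=\big(1+\tfrac12u_\theta(x)x_1'\big)\big(1+\tfrac12x_1'\big).\tag{10}
$$
Here $\psi$ and $u_\theta$ are smooth, $\mu(\psi)=\mu(u_0)=0$, and $|\psi|,|u_0|\le1$. Relative to $\mu$, the three factors are an initial density, a transition density and an observation likelihood. With $\kappa=\mu(x_1^2)/4$, we have
$$
L_21=1+\kappa u_\theta,\qquad\ell'(0)=\kappa\,\mu(\psi u_0+\partial_\theta u_0).
$$
We work at $\theta=0$. The first resampling step then has equal weights, $V=0$ and $\omega=\psi-\hat\alpha(\psi)$. The matrix $M_{ij}=p(X^i,X^j)/N$ is symmetric and stochastic, and $K=M^2$.

**Lemma 5.1.** For any equally weighted points and any $\varepsilon>0$, the matrix $\tilde M_{ij}=M_{ij}e^{|X^i-X^j|^2/(4\varepsilon)}$ has operator norm at most a constant $C_d$. Consequently, $E_P|X-Y|^2\le4C_d\varepsilon$.

### 5.2 The depth of unrolling

**Theorem 5.2.** For $m\ge1$, take $\psi=x_1$ and $u_\theta=x_1-\theta(1-1/m)\mu(x_1^2)$. Then $\ell'(0)>0$ and
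$$
D(s)=(1-m\varrho(s))\,\ell'(0),\qquad
\varrho(s)=\frac{\sum_{j\ge1}e^{-\lambda_js}\mu(x_1e_j)^2}{\mu(x_1^2)},
$$
where $(\lambda_j,e_j)$ are the Neumann eigenpairs of $-\Delta$. Moreover, let $\varepsilon_N\to0$ be arbitrary and let $k\varepsilon\le s<\infty$. Then $\hat D_k$ is uniformly bounded, and
$$
\limsup_N\mathbb E\hat D_k\le(1-me^{-Cs})\,\ell'(0),
$$
where $C$ depends only on $d$. In particular, $\hat D_k$ is inconsistent.

Since $\varrho(s)>0$ for finite $s$, a large $m$ reverses the sign of the limit. By passing to subsequences, we also obtain the announced threshold: *under (R), $\hat D_k$ is consistent for all models satisfying Assumption 3.1 if and only if $k\varepsilon\to\infty$.*

### 5.3 Local rules and the stitched gradient

**Definition 5.3.** Let $k,\Lambda\ge1$. A rule is *$(k,\Lambda)$-local* if, when the weights are equal and $V=0$, it returns
$$
\tilde V^i=\sum_jM_{ij}\big[(r_1(M)\omega)_i+(r_2(M)\omega)_j\big]X^j.
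$$
The polynomials $r_1,r_2$ may depend on the data. Each has degree at most $k$ and coefficients of total absolute value at most $\Lambda^k$, and $|r_1(1)+r_2(1)|\le\Lambda$.

Stitching is $(1,1)$-local, with $r_1(z)=-z$ and $r_2=1$. The unrolled and accelerated rules are $(2k+1,\Lambda)$-local for a universal $\Lambda$. Damped or simultaneous updates are also covered, with or without a final row or column normalization. Indeed, an update with damping factors $a_1,a_2\in[0,1]$ sends $z=r_1(1)+r_2(1)$ to $(1-a_1-a_2)z+a_2$, which preserves $[0,1]$.

**Theorem 5.4.** There is a model of the form (10) with $\ell'(0)>0$ and the following property. For each $\Lambda$ there is $c_\Lambda>0$ such that, for every sequence $\varepsilon_N\to0$, the gradient returned by any $(k,\Lambda)$-local rule with $k\le c_\Lambda\varepsilon^{-1/2}$ converges to $0$ in probability.

Thus no choice of $\varepsilon_N\to0$ makes the stitched gradient consistent. When the positions also depend on $\theta$, the rule as defined in Section 1, without further normalization or clipping, can diverge.

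**Proposition 5.5.** Let $T=2$, and suppose that Assumption 3.1 and (R) hold. Let $\alpha,R,a$ be the objects of Section 4.1 at $t=1$. Put $H=L_21$ and $\Theta(x)=(a(x)-a(Rx))\cdot(x-Rx)$. Then
$$
\varepsilon\hat D^{\rm st}\longrightarrow\frac{\alpha\big(\Theta\,R\cdot(\nabla H)\circ R\big)}{\pi_1(H)}
$$
in probability. There is a model with $d=1$ in which this limit is positive.

## 6 Conclusion

Optimal transport resampling yields a consistent gradient only if the derivative is propagated far enough through the Sinkhorn system. A change in the weights must be turned into a displacement of particles across the whole state space, while one sweep carries information over a distance of order $\sqrt\varepsilon$. Plain unrolling spreads this information diffusively and needs order $1/\varepsilon$ sweeps. Chebyshev acceleration needs order $1/\sqrt\varepsilon$, which is optimal among local rules.

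Our limit theorem is restricted to a fixed horizon, a compact smooth model and the regime (R), which we do not claim to be optimal. The lower bounds do not apply to direct solvers or to nonlocal preconditioners.

## Appendix A: Proofs

**Proof of Lemma 3.2.** Let $h_{1,l}$ and $h_{2,l}$ be the averages of $h_1$ and $h_2$ over $I_l$ under $\hat\alpha$ and $\hat\nu$, respectively. By Jensen's inequality, each of
$$
\int_{I_l}|h_1-h_{2,l'}|^rd\hat\alpha,\qquad\int_{I_{l'}}|h_2-h_{1,l}|^rd\hat\nu,\qquad\sigma^d|h_{1,l}-h_{2,l'}|^r
$$
is at most $C$ times the $(l,l')$ term of $\mathcal J_r$. Let $h$ be the step function equal to $h_{2,l}$ on $I_l$. The triangle inequality gives
$$
\hat\alpha|h_1-h|^r+\hat\nu|h_2-h|^r+\sigma^d\sum_{|l-l'|_1=1}|h_{2,l}-h_{2,l'}|^r\le C\mathcal J_r.\tag{11}
$$
Summing along coordinate paths yields $\sigma^d\sum_l|h_{2,l+j}-h_{2,l}|^r\le C|j|_1^r\mathcal J_r$ for every shift $j$. The kernel in (a) is at most $C\sigma^{-d}e^{-c|j|^2}$ on $I_l\times I_{l+j}$. Summing over $j$ and using (11) proves (a).

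Part (b) follows from (11) and the Poincaré inequality on the grid, whose constant is of order $n^2$.

The $\ell^1$ Sobolev inequality on the grid gives a constant $z$ with $\|h-z\|_{d/(d-1)}\le C\mathcal J_1/\sigma$. The norm is taken under the uniform probability on cells, and is the supremum norm if $d=1$. Regard $(h_1,h_2)$ as one function $\mathbf h$ on two copies of $\Omega$, equipped with the measure $\hat\alpha+\hat\nu$. For a set $E$ of mass $|E|$, Hölder's inequality and (11) give
$$
\int_E|\mathbf h-z|\le C(1+|E|^{1/d}/\sigma)\mathcal J_1.
$$
The set $\{\mathbf h=0\}$ has mass at least $1$, so $|z|\le C\mathcal J_1/\sigma$. Taking $E=\{\mathbf h\ne0\}$ and using $m\le m^{1/d}$ proves (c). ∎

**Proof of Theorem 3.3.** We use the coordinate $z=Sy$ and put $\hat\nu=S_\#\hat\beta$.

*Step 1: a reference kernel.* Up to functions of one variable, $c(x,Rz)$ equals
$$
c_1(x,z)=\varphi(x)-\varphi(z)-Rz\cdot(x-z).
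$$
Its symmetrization is $c_0(x,z)=\frac12(x-z)\cdot(Rx-Rz)$. Both are comparable to $|x-z|^2$, and $|c_1-c_0|\le C|x-z|^3$.

The Schrödinger system for $(c_0,\alpha,\alpha)$ has a symmetric solution. That is, there is a continuous $\chi>0$ such that the first of the kernels
$$
Q_j(x,z)=\sigma^{-d}\chi(x)\chi(z)e^{-c_j(x,z)/\varepsilon},\qquad j=0,1,
$$
satisfies $\int Q_0(x,z)\alpha(dz)=1$ for all $x$. Integrating $Q_0$ over $I_l\times I_l$ gives $c\sigma^{-d}(\int_{I_l}\chi\,d\alpha)^2\le\alpha(I_l)$, so $\int_{I_l}\chi\,d\alpha\le C\sigma^d$. Now use the identity
$$
1/\chi(x)=\sigma^{-d}\int e^{-c_0(x,z)/\varepsilon}\chi(z)\,\alpha(dz).
$$
Summing over cells gives $\chi\ge c$, and substituting this bound gives $\chi\le C$. The identity also gives $|\nabla\log\chi|\le C/\varepsilon$. Finally, the bound on $c_1-c_0$ implies
$$
|Q_1-Q_0|\le C\sigma\cdot\sigma^{-d}e^{-c|x-z|^2/\varepsilon}.\tag{12}
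$$

*Step 2: the sampling residuals.* Set
$$
\Delta_1(x)=\int Q_0(x,z)\hat\nu(dz)-1,\qquad\Delta_2(z)=\int Q_0(x,z)\hat\alpha(dx)-1.
$$
Consider the variables $Q_0(X^i,z)$, $W^iQ_0(x,SX^i)$, $W^i$, $\sigma^{-d}1_{I_l}(X^i)$ and $\sigma^{-d}W^i1_{I_l}(SX^i)$. Their sizes and variances are at most $C\sigma^{-d}$. By Bernstein's inequality, each sample average is within $\varepsilon$ of its mean, except with probability $2e^{-cN\sigma^d\varepsilon^2}$.

The kernel $Q_0$ is $C\sigma^{-d-2}$-Lipschitz. Take a union bound over the cells and over a net of mesh $\sigma^{d+4}$, and use the hypothesis on $\bar\alpha,\bar\beta$. With probability at least $1-\delta$, both measures are balanced and
$$
\|\Delta_1\|_\infty+\|\Delta_2\|_\infty\le C\varepsilon.\tag{13}
$$
The rest of the proof is deterministic.

*Step 3: residual stability.* Write $p(x,Rz)=Q_1(x,z)e^{u_1(x)-u_2(z)}$. Add a common constant so that $0$ is a median of $(u_1,u_2)$ under $\hat\alpha+\hat\nu$. For $t\ge0$, let $h_j=(u_j-t)_+$ and
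$$
m(t)=\hat\alpha(u_1>t)+\hat\nu(u_2>t)\le1.
$$
Integrating against $\hat\alpha\otimes\hat\nu$ and using the marginal constraints gives
$$
\iint(h_1-h_2)(e^{u_1-u_2}-1)Q_1=\iint(h_1-h_2)(Q_0-Q_1)-\hat\alpha(h_1\Delta_1)+\hat\nu(h_2\Delta_2).
$$
By (12), (13) and Lemma 3.2(a),(c), the right side is at most $C\sigma\mathcal J_1$.

The difference $h_1-h_2$ has the sign of $u_1-u_2$ and no larger modulus. Hence the left integrand is at least $Q_1\phi(|h_1-h_2|)$, where $\phi(y)=y^2/(1+y)$ is convex. Also, $Q_1\ge c\sigma^{-d}$ on neighbouring cells. The measure defining $\mathcal J_1$ gives some mass $m'\le Cm(t)$ to $\{h_1\ne h_2\}$. If $m'>0$, Jensen's inequality yields
$$
m'\phi(\mathcal J_1/m')\le C\sigma\mathcal J_1.
$$
For small $\sigma$ this forces $\mathcal J_1\le C\sigma m(t)$, a bound that also holds if $m'=0$. Lemma 3.2(c) now gives
$$
\int_t^\infty m(t')\,dt'\le C\big(\sigma+m(t)^{1/d}\big)m(t).\tag{14}
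$$

*Step 4: the uniform bound.* Choose $c_*>0$ so that every cell has mass at least $2c_*\sigma^d$ under both measures. While $m(t)\ge c_*\sigma^d$, inequality (14) shows that increasing $t$ by $Cm(t)^{1/d}$ at least halves $m$. These increments are dominated by a geometric series. Thus $m(t_*)\le c_*\sigma^d$ for some $t_*\le C$.

It follows that $u_2\le t_*$ on at least half the $\hat\nu$-mass of every cell. For every $x\in\Omega$,
$$
1=e^{u_1(x)}\int Q_1(x,z)e^{-u_2(z)}\hat\nu(dz)\ge ce^{u_1(x)-t_*}.
$$
So $u_1\le C$ on $\Omega$, and then $e^{u_2(z)}=\int Q_1(x,z)e^{u_1(x)}\hat\alpha(dx)\le C$. Exchanging the marginals and replacing $(u_1,u_2)$ by $(-u_2,-u_1)$ gives the lower bounds. This proves (3). The oscillation bound follows because $f-\frac12|\cdot|^2+\varphi=\varepsilon(u_1+\log\chi)$ up to a constant. ∎

**Proof of Lemma 3.4.** The derivative of the cost is $\dot c=(V(X)-V(Y))\cdot(X-Y)$. Differentiating a sweep gives
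$$
\dot f=-E_P[\dot g+\varepsilon\omega-\dot c\mid X],\qquad\dot g^+=-E_P[\dot f-\dot c\mid Y].
$$
Put $\tau=V(X)\cdot(Y-\hat RX)+V(Y)\cdot(X-\hat SY)$. Then
$$
\dot g(Y)+\varepsilon\omega(Y)-\dot c=\gamma(Y)+\tau+V(X)\cdot(\hat RX-X).
$$
Substitution yields $\gamma^+=K\gamma+\varepsilon\omega-E_P[\tau-E_P[\tau\mid X]\mid Y]$. This is (4) with
$$
F_N(\eta)=\langle\omega,\eta\rangle-\varepsilon^{-1}E_P\big[\tau\,(\eta(Y)-\bar\eta(X))\big].\tag{15}
$$
Differentiating (2) after the final update of $f$ gives
$$
\tilde V(X)=\varepsilon^{-1}\operatorname{Cov}(\gamma(Y)+\tau,\,Y\mid X)+E_P[V(Y)\mid X].\tag{16}
$$
The stated forms of (15) and (16) follow from
$$
\nabla_x\log p=(y-\hat Rx)/\varepsilon,\qquad\nabla_y\log p=(x-\hat Sy)/\varepsilon.\tag{17}
$$
∎

**Proof of Proposition 3.5.** By (3) and balance, the $j$th conditional moments of $|Y-RX|$, given either variable, are $O(\sigma^j)$ uniformly on $\Omega$. In particular,
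$$
\|\hat R-R\|_\infty+\|\hat S-S\|_\infty\le C\sigma,\qquad
\|\tau\|_{L^2(P)}\le C\sigma\|V\|,\qquad
\|\nabla\bar\eta\|\le C\mathcal E_N(\eta)^{1/2}.\tag{18}
$$
The last bound uses $\nabla\bar\eta=\varepsilon^{-1}\operatorname{Cov}(\eta(Y),Y\mid X)$.

For $(h_1,h_2)=(\bar\eta,\eta\circ R)$, the lower bound in (3) gives
$$
\mathcal J_2\le C\varepsilon\,\mathcal E_N(\eta).\tag{19}
$$
Lemma 3.2(b) then yields $\operatorname{Var}_{\hat\beta}(\eta)\le C\mathcal E_N(\eta)$, which is the spectral bound.

By (15) and (18), $|F_N(\eta)|\le C(\|V\|+\|\omega\|)\mathcal E_N(\eta)^{1/2}$. Since $\mathcal E_N(\gamma_*,\cdot)=F_N$, this bounds $\|\gamma_*\|_{\mathcal E}$. Formula (16) then bounds $\|\tilde V_\infty\|$.

The corresponding $\dot g_*=\gamma_*-\varepsilon\omega+V\cdot(\mathrm{id}-\hat S)$ has norm at most $C(\|V\|+\|\omega\|)$. By (5), $\tilde V_\infty-\tilde V=\nabla\bar\eta$ with $\eta=r(K)\dot g_*$. The spectral theorem gives $\mathcal E_N(\eta)^{1/2}\le\rho(r)\|\dot g_*\|$, and (18) completes the proof. ∎

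**Proof of Theorem 4.1.** Let $\hat\pi_t=N^{-1}\sum_i\delta_{\tilde X_t^i}$. We prove the following statements by induction. All limits are in probability.

* **(H1)** $\sup_{x'}|(\hat\pi_t-\pi_t)(h(\cdot,x'))|=O_{\mathbb P}(\varepsilon)$ for each $h\in C^\infty(\Omega^2)$.
* **(H2)** $N^{-1}\sum_i|\tilde V_t^i|^2=O_{\mathbb P}(1)$, and $N^{-1}\sum_i\tilde V^i_t\cdot\Xi(\tilde X^i_t)\to\pi_t(v_t\cdot\Xi)$ for each continuous vector field $\Xi$.

Both hold at $t=0$. Assume them at $t-1$. Given the past, the new particles are independent.

*Step 1: the inputs.* By (H1), the hypotheses of Theorem 3.3 hold with probability arbitrarily close to one if $\Lambda$ is large. We may therefore work on the event of that theorem.

Taylor's formula gives $|\hat\pi_t(h)-\hat\beta(h)|\le C\|h\|_{C^2}E_P|Y-\hat RX|^2\le C\|h\|_{C^2}\varepsilon$. Chebyshev's inequality in the Hilbert space $H^d(\Omega)$, which embeds in $C(\Omega)$, gives
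$$
\sup_{x'}|(\hat\beta-\bar\beta)(h(\cdot,x'))|=O_{\mathbb P}(N^{-1/2}).
$$
Since $\|\bar\beta-\pi\|_\infty=O_{\mathbb P}(\varepsilon)$ and $N^{-1/2}\le\varepsilon$ eventually, (H1) holds at time $t$.

Define $a_N,b_N,o_N$ like $a,b,o$, with the pairs $(\tilde X^i_{t-1},\tilde V^i_{t-1})$ in place of $(\pi_{t-1},v_{t-1})$. The functions $\mathsf V_t,\mathsf W_t$ are smooth, and affine in $v$. The induction hypothesis therefore shows that $a_N,b_N,o_N$ converge pointwise to $a,b,o$ and have Lipschitz constants $O_{\mathbb P}(1)$. The convergence is thus uniform. Also, $\|V\|+\|\omega\|=O_{\mathbb P}(1)$.

By the conditional Chebyshev inequality, $\langle\omega,\eta\rangle\to\pi(o\eta)$ for continuous $\eta$, and the $t$th term of $\hat D_k$ converges to $\Pi_t(\mathsf W_t)$. It remains to prove (H2) at time $t$.

*Step 2: regularity at scale $\sigma$.* Write $\Gamma(x,y)=\sigma^{-d}e^{-c|y-Rx|^2/\varepsilon}$, where $c$ may decrease from line to line. For $j\ge2$, the pure derivatives of $\log p$ of order $j$ are conditional cumulants of order $j$ multiplied by $-\varepsilon^{-j}$. They are therefore $O(\sigma^{-j})$. The only nonzero mixed derivative is $I/\varepsilon$. Together with (3) and (17), this gives
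$$
|\nabla_x^j\nabla_y^{j'}p|\le C_{j,j'}\sigma^{-j-j'}\Gamma.\tag{20}
$$
Partition $\Omega$ into convex *boxes* $B$ by intersecting it with the cubic grid of side $\sigma$. Define
$$
[h]_B=\max_{0\le j\le2d}\sigma^j\sup_B|\nabla^jh|,\qquad\|h\|_\sigma^2=\sigma^d\sum_B[h]_B^2.
$$
This norm dominates those of $L^2(\hat\alpha)$ and $L^2(dx)$, up to constants. We claim that
$$
\|\bar\eta\|_\sigma+\|\nabla\bar\eta\|_\sigma\le C\|\eta\|_{\mathcal E},\qquad
\sigma^{-1}\|\Phi\|_\sigma+\|\nabla\Phi\|_\sigma\le C\|V\|.\tag{21}
$$
All these bounds except the one on $\nabla\bar\eta$ follow from (20) and the Cauchy–Schwarz inequality. For the remaining one, recall that $\int\nabla_x^jp\,d\hat\beta=0$ for $j\ge1$. Hence, for every $x'$ in a cell that meets $B$,
$$
[\nabla\bar\eta]_B^2\le C\varepsilon^{-1}\int\Gamma(x',y)|\eta(y)-\bar\eta(x')|^2\hat\beta(dy).
$$
Average over $x'$ in that cell under $\hat\alpha$, sum over $B$, and apply Lemma 3.2(a) and (19).

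The same cancellation shows that $[\nabla\bar e]_B+[\nabla Ke]_B\le C$ for each fixed smooth $e$. Moreover, $\bar e\to e\circ R$ and $Ke\to e$ uniformly.

*Step 3: local averaging.* Let $Z^i$ be a function of $X^i$ and the past. Suppose that $|Z^i|\le z_i$, where $z_i$ depends only on the past and $\bar z^2=N^{-1}\sum_iz_i^2=O_{\mathbb P}(1)$. Let $\mathcal Z$ be the measure $N^{-1}\sum_iZ^i\delta_{X^i}$ minus its conditional mean. We claim that, simultaneously for all smooth $h$,
$$
|\mathcal Z(h)|\le\sigma^d\sum_B\zeta_B[h]_B,\qquad\text{where }\ \sigma^d\sum_B\zeta_B^2=O_{\mathbb P}(\sigma^3).\tag{22}
$$
Split each box into at most $C/\sigma$ sub-boxes $B'$ of side at most $\sigma^{1+1/d}$. On each one, expand $h$ to order $2d-1$ about a fixed point $y_{B'}\in B'$. The remainder is at most $C\sigma^2[h]_B$. We may therefore take
$$
\zeta_B=C\sigma^{-d}\Big(\sum_{B'\subset B}\sum_{|\mathbf j|<2d}\Big|\mathcal Z\Big(1_{B'}\big(\tfrac{\cdot-y_{B'}}{\sigma}\big)^{\mathbf j}\Big)\Big|+\sigma^2|\mathcal Z|(B)\Big),
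$$
where $\mathbf j$ ranges over multi-indices. Conditional independence, the boundedness of the densities and (R) give
$$
\mathbb E[\zeta_B^2\mid\text{past}]\le C\bar z^2\big((N\sigma^{d+1})^{-1}+\sigma^4\big)\le C\bar z^2\sigma^3.
$$
This proves (22). In particular, $|\mathcal Z(h)|\le o_{\mathbb P}(1)\|h\|_\sigma$ uniformly in $h$. We use two consequences.

First, suppose that $h_N$ converges uniformly to a smooth $h$ and that $\sup_B[\nabla h_N]_B\le C$. Then, for every smooth $\chi$,
$$
\hat\alpha(\chi V\cdot\nabla h_N)\to\alpha(\chi a\cdot\nabla h),\qquad
\hat\beta(V\cdot\nabla h_N)\to\pi(b\cdot\nabla h).\tag{23}
$$
Indeed, (22) with the coordinates of $V^i$ and $W^iV^i$ as marks replaces the empirical vector measures by $a_N\bar\alpha$ and $b_N\bar\beta$. Step 1 replaces these by $a\alpha$ and $b\pi$. An integration by parts, including the boundary term, gives (23).

Second, let $\Xi$ be a smooth field tangent to $\partial\Omega$, and write $\operatorname{div}_\alpha\Xi=\alpha^{-1}\operatorname{div}(\alpha\Xi)$. Apply (22) with $Z^i=1$, before and after integrating by parts under $\alpha$. This gives, uniformly in $h$,
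$$
\hat\alpha(\Xi\cdot\nabla h)=-\hat\alpha(h\operatorname{div}_\alpha\Xi)+o_{\mathbb P}(1)(\|h\|_\sigma+\|\nabla h\|_\sigma).
$$
Take $h=\Phi$ and $h=\bar\eta$, and use (21) and $E_P|X-SY|^2\le C\varepsilon$. Uniformly in $\eta$, we obtain
$$
\hat\alpha(\Xi\cdot\nabla\Phi)\to0,\qquad
\hat\alpha(\Xi\cdot\nabla\bar\eta)=-\langle\eta,(\operatorname{div}_\alpha\Xi)\circ S\rangle+o_{\mathbb P}(1)\|\eta\|_{\mathcal E}.\tag{24}
$$

*Step 4: convergence of the forms.* Fix an eigenpair $(\lambda,e)$ with $\lambda>0$, and let $\Xi=(\nabla e)\circ R$. The eigenvalue equation says that $\Xi$ is tangent to $\partial\Omega$ and that $\operatorname{div}_\alpha\Xi=-\lambda\,e\circ R$. Expanding $e(Y)$ about $RX$ gives
$$
\mathcal E_N(\eta,e)=\hat\alpha(\Xi\cdot\nabla\bar\eta)+O(\sigma)\,\mathcal E_N(\eta)^{1/2}.
$$
Now apply (24), and apply (23) to $\bar e$ and $Ke$. Uniformly in $\eta$,
$$
\mathcal E_N(\eta,e)=\lambda\langle\eta,e\rangle+o_{\mathbb P}(1)\|\eta\|_{\mathcal E},\qquad F_N(e)\to F(e).\tag{25}
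$$

*Step 5: the initial value.* Unrolling starts from $\dot g=0$. The corresponding $\gamma$ equals $\gamma^{(0)}-\xi$, where
$$
\gamma^{(0)}=-b_N\cdot(\mathrm{id}-S)+\varepsilon\omega+V\cdot(\hat S-S),\qquad\xi=(V-b_N)\cdot(\mathrm{id}-S).
$$
The first term of $\gamma^{(0)}$ has Lipschitz norm $O_{\mathbb P}(1)$, and the other two have norm $O_{\mathbb P}(\sigma)$. Hence $\|\gamma^{(0)}\|_{\mathcal E}=O_{\mathbb P}(1)$ and $\langle\gamma^{(0)},e\rangle\to\pi(\gamma^\circ e)$.

By the definition of $b_N$, the measure $N^{-1}\sum_iW^i\xi^i\delta_{X^i}$ has conditional mean zero. Apply (22) to it, with $h=p(x,\cdot)$ and $h=\sigma\nabla_xp(x,\cdot)$. By (20) and the Cauchy–Schwarz inequality,
$$
\|\bar\xi\|+\sigma\|\nabla\bar\xi\|=O_{\mathbb P}(\sigma^{3/2}).
$$
For $k\ge1$ we have $\mathcal E_N(K^k\xi)\le\varepsilon^{-1}\|K\xi\|^2\le C\varepsilon^{-1}\|\bar\xi\|^2$. Thus, for every $k\ge0$, the contribution of $\xi$ to (5) has norm $O_{\mathbb P}(\sigma^{1/2})$. We discard it.

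*Step 6: the iteration.* Starting from $\gamma^{(0)}$, the iterates of (4) are $\gamma^{(l)}=K^l\gamma^{(0)}+(I-K^l)\gamma_*$. The operator $K$ contracts $\|\cdot\|_{\mathcal E}$, so Proposition 3.5 gives $\sup_l\|\gamma^{(l)}\|_{\mathcal E}=O_{\mathbb P}(1)$. By (16) and (18), this proves the first part of (H2).

By (4) and (25), uniformly in $l$,
$$
\langle\gamma^{(l+1)},e\rangle=(1-\varepsilon\lambda)\langle\gamma^{(l)},e\rangle+\varepsilon F(e)+\varepsilon\,o_{\mathbb P}(1).
$$
The accumulated error is at most $o_{\mathbb P}(1)/\lambda$, and $(1-\varepsilon\lambda)^k\to e^{-\lambda s}$. Comparison with (7) gives $\langle\gamma^{(k)},e\rangle\to\pi(\gamma_se)$. The case $k=\infty$ is included, by first letting $l\to\infty$. Since the eigenfunctions are complete and $\|\gamma^{(k)}\|=O_{\mathbb P}(1)$, the convergence extends to all continuous test functions with $\pi$-mean zero.

Let $\Xi$ be smooth and compactly supported in the interior of $\Omega$. Combine (5), (24), and (23) applied to the coordinates of $\hat R$. This gives
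$$
\hat\alpha(\tilde V\cdot\Xi)\to\alpha\big(\Xi\cdot(\nabla R)a\big)-\alpha\big((\gamma_s\circ R)\operatorname{div}_\alpha\Xi\big)=\alpha(\Xi\cdot v_t\circ R).
$$
Since $\|\tilde V\|=O_{\mathbb P}(1)$, this extends by density to all continuous $\Xi$. Finally, $\max_i|\tilde X^i-RX^i|\le C\sigma$, so (H2) holds at time $t$. ∎

**Proof of Corollary 4.2.** Let $s=\infty$. We show by induction that $\pi_t(v_t\cdot\nabla h)=\partial_\theta\pi_t(h)$ for smooth $h$. Both sides vanish at $t=0$. Differentiating $L_th(x)=\mathbb E[G_t(x,\Psi)h(\Psi)]$ gives
$$
(\partial_\theta+v\cdot\nabla_x)L_th(x)=\int L_t(x,x')(\mathsf W_th+\mathsf V_t\cdot\nabla h)\,dx'.
$$
The induction hypothesis therefore implies
$$
\partial_\theta\log\pi_{t-1}(L_t1)=\Pi_t(\mathsf W_t),\qquad\partial_\theta\pi_t(h)=\pi_t(oh+b\cdot\nabla h).
$$
By (8), $\pi_t(v_t\cdot\nabla h)=\alpha(a\cdot\nabla(h\circ R))+\mathcal E(\gamma_\infty,h)$. Since $\mathcal E(\gamma_\infty,h)=F(h)$, the induction closes. Summing over $t$ gives $D(\infty)=\ell'(\theta)$.

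The map $v_{t-1}\mapsto v_t$ is affine and bounded between the $L^2$ spaces, uniformly in $s$. For a fixed input, (7) shows that the energy norm of $\gamma_s-\gamma_\infty$ is at most $e^{-\lambda_1s}$ times that of $\gamma^\circ-\gamma_\infty$. Induction on $t$ gives the exponential bound.

If $\Psi$ does not depend on $\theta$, we may take $A_t=0$. For $s=0$, the equality $v_{t-1}=0$ then implies $a=b=0$, $\gamma^\circ=0$ and $v_t=0$. Hence $\mathsf W_t=\partial_\theta\log G_t=\partial_\theta\log L_t$. This gives (9), because $\Pi_t$ is the law of $(x_{t-1},x_t)$ given $y_1,\dots,y_t$. ∎

**Proof of Theorem 4.3.** On $[0,1]$ we have $\sqrt{1-z}\,|r_k(z)|\le1/(2k+1)$, so $\rho(r_k)\le1/(k\sqrt\varepsilon)\le1$. The particles and weights do not depend on the differentiation rule. By Step 1 of the proof of Theorem 4.1, Proposition 3.5 applies at every time. The exact maps $(V,\omega)\mapsto\tilde V$ thus have norm $O_{\mathbb P}(1)$, and the accelerated maps differ from them by $O_{\mathbb P}(\rho(r_k))$. The remaining operations are affine with bounded coefficients. Induction on $t$ proves the bound. Consistency follows from Theorem 4.1 and Corollary 4.2. ∎

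**Proof of Lemma 5.1.** By symmetry, $M_{ij}=\chi_i\chi_je^{-|X^i-X^j|^2/(2\varepsilon)}$ for some $\chi_i>0$. For a vector $h\ge0$ and a grid cube $B$ of side $\sigma$, put $m_B=\sum_{X^i\in B}\chi_ih_i$. Sum the Gaussian weights over pairs of cubes and use $2m_Bm_{B'}\le m_B^2+m_{B'}^2$. This gives
$$
h^\top\tilde Mh\le C\sum_Bm_B^2\le Ce^{d/2}\,h^\top Mh\le Ce^{d/2}|h|^2.
$$
The matrix $\tilde M$ is symmetric with nonnegative entries, so this bounds its norm. Taking $h=1$ gives $E_Pe^{|X-Y|^2/(4\varepsilon)}\le C_d$, which implies the moment bound. ∎

**Proof of Theorem 5.2.** Put $\varsigma=\mu(x_1^2)$, so that $\ell'(0)=\kappa\varsigma/m$. At $t=1$, we have $R=\mathrm{id}$, $a=b=0$, $o=x_1$ and $\Pi_1(\mathsf W_1)=0$. By (7) and (8), the first coordinate of $v_1$ has mean $\mathcal E(\gamma_s,x_1)=\varsigma(1-\varrho(s))$. Thus
$$
D(s)=\kappa\,\mu(\partial_\theta u_0+v_1\cdot\nabla u_0)=\kappa\varsigma\big(1/m-\varrho(s)\big),
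$$
which is the first assertion.

In any model (10), every rule returns
$$
\hat D=\hat\alpha(\psi)+\frac1{N\hat W}\sum_i\big(\partial_\theta u_0(\tilde X^i)+\tilde V^i\cdot\nabla u_0(\tilde X^i)\big)Z^i.\tag{26}
$$
Here $\hat W\ge1/4$ is the mean weight at time $2$, and $Z^i$ is $\frac12x_1'(1+\frac12x_1')$ evaluated at $X^i_2$. The $Z^i$ are bounded, have mean $\kappa$, and are independent of the first step. In the present model $\hat W\to1$ in probability, because resampling preserves the sample mean.

By Lemma 3.4, $\tilde V=\operatorname{Cov}(\eta(Y),Y\mid X)$ with $\eta=\sum_{l=0}^kK^l\omega$. The spectral theorem gives $\langle\eta,(I-K)\eta\rangle\le(k+1)\|\omega\|^2$. The Cauchy–Schwarz inequality and Lemma 5.1 then give
$$
N^{-1}\sum_i|\tilde V^i|\le C\sqrt{(k+1)\varepsilon},
$$
so $\hat D_k$ is uniformly bounded. Since $\omega$ is the centered first coordinate,
$$
N^{-1}\sum_i\tilde V^i\cdot\nabla u_0=\langle\omega,(I-K)\eta\rangle=\|\omega\|^2-\langle\omega,K^{k+1}\omega\rangle.
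$$
Lemma 5.1 gives $\langle\omega,(I-K)\omega\rangle\le C\varepsilon$. Jensen's inequality for the spectral measure of $\omega$ yields
$$
\langle\omega,K^{k+1}\omega\rangle\ge\|\omega\|^2\big(1-C\varepsilon/\|\omega\|^2\big)_+^{k+1}.
$$
Since $\|\omega\|^2\to\varsigma$ in probability, taking expectations in (26) proves the bound. A uniformly bounded consistent estimator would converge in mean, so $\hat D_k$ is inconsistent. ∎

**Proof of Theorem 5.4.** Let $\psi$ and $u$ be smooth odd functions of $x_1$, bounded by $1$ and independent of $\theta$. Require $\psi=0$ for $|x_1|\le1/2$, $\psi>0$ for $x_1>1/2$, and $u=1$ for $x_1\ge1/8$. Then $\ell'(0)=\kappa\mu(|\psi|)>0$.

Since $\omega=\psi-\hat\alpha(\psi)$ and $M1=1$, locality gives
$$
|\tilde V^i|\le\Lambda|\hat\alpha(\psi)|+2\Lambda^k\sum_{l=0}^{k+1}(M^l|\psi|)_i.
$$
By Jensen's inequality, $e^{|\tilde X^i-X^i|^2/(4\varepsilon)}\le(\tilde M1)_i$. By Lemma 5.1, the indices with $|\tilde X^i-X^i|>1/8$ therefore form a fraction at most $C_de^{-1/(256\varepsilon)}$ of all indices.

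Consider any other index with $\nabla u(\tilde X^i)\ne0$. The point $X^i$ is at distance at least $1/4$ from the support of $\psi$, so the term $l=0$ vanishes. A path that covers this distance in $l$ steps has squared step lengths summing to at least $1/(16l)$. Hence
$$
(M^l|\psi|)_i\le e^{-1/(64l\varepsilon)}(\tilde M^l|\psi|)_i.
$$
Average over $i$ and use Lemma 5.1 and (26). For a constant $C>1$, we obtain
$$
|\hat D|\le C\Lambda|\hat\alpha(\psi)|+(C\Lambda)^{k+1}e^{-1/(256(k+1)\varepsilon)}.
$$
The first term is $O_{\mathbb P}(N^{-1/2})$. If $(k+1)^2\varepsilon\le1/(512\log(C\Lambda))$, the second is at most $e^{-1/(512(k+1)\varepsilon)}$, which tends to zero. ∎

**Proof of Proposition 5.5.** At $t=1$ we have $V^i=a(X^i)$, and $\omega$ is bounded. Stitching gives $\dot f=E_P[\dot c-\varepsilon\omega\mid X]$ and $\dot g=E_P[\dot c\mid Y]$, and then
$$
\varepsilon\tilde V(X)=E_P\big[(\dot f+\dot g-\dot c+\varepsilon\omega)Y+\varepsilon V(Y)\,\big|\,X\big].
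$$
By (3), $\dot c$ is within $O(\sigma)$ of both $\Theta(X)$ and $\Theta(SY)$ in $L^2(P)$. Hence each of $\dot f$, $\dot g$ and $\dot c$ is within $O(\sigma)$ of $\Theta(X)$, and $\|\varepsilon\tilde V-\Theta R\|=O(\sigma)$. By the conditional Chebyshev inequality at time $2$,
$$
\varepsilon\hat D^{\rm st}=\frac{N^{-1}\sum_i\varepsilon\tilde V^i\cdot\nabla H(\tilde X^i)}{\pi_1(H)}+o_{\mathbb P}(1).
$$
This gives the stated limit.

For the example, take $\Omega=[-1,1]$, $\Psi_{1,\theta}=U+\theta(1-U^2)$ with $U$ uniform, and $G_1=1+x'/2$. At $\theta=0$, we have $a(x)=1-x^2$ and $Rx>x$ on $(-1,1)$. Thus $\Theta(x)=-(Rx-x)^2(Rx+x)$ is not identically zero. Use the second step of (10), with $|u|\le1$ and with $u'(y)$ a small positive multiple of $y\,\Theta(Sy)$. The limit is then a positive multiple of $\int y^2\Theta(Sy)^2\pi_1(dy)>0$. ∎
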